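# Direction-Adaptive Stochastic Optimization for Partial Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial least squares (PLS) looks for the $k$ pairs of directions along which two views of the data covary most. Arora, Mianjy and Marinov (2016) showed that $T$ samples suffice to optimize its population objective to within $O(\sqrt{k/T})$. We give a one-pass, polynomial-time algorithm whose error on bounded data is

$$O\Big(\sum_{i\le k}\min\Big\{r_i,\frac{r_i^2}{\sigma_i-\sigma_{k+1}}\Big\}\Big),\qquad r_i\asymp s_i\sqrt{\frac{\log T}{T}}+\frac{\log T}{T}.$$

Here $\sigma_i$ are the singular values of the cross-covariance, and $s_i^2$ is the second moment of a sample along the $i$-th optimal pair. The algorithm knows neither. The bound holds for every $T$, requires no eigengap, and involves neither the dimension nor the variance of the discarded directions. We prove matching lower bounds at every rank. We also give distributions on which our error is $O(k\log T/T)$, while matrix stochastic gradient and empirical risk minimization both lose $\Omega(\sqrt{k/T})$.

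## 1. Introduction

Two measurements of the same object, such as a speech signal and the movements of the speaker's tongue, share some factors of variation and not others. Multiview representation learning uses this to separate signal from nuisance. Partial least squares is one of its simplest methods: it keeps the leading singular vectors of the cross-covariance of the two views.

Arora, Mianjy and Marinov (2016) treated PLS as stochastic optimization, judging a representation by the covariance it captures in the population. Their main theorem bounds the suboptimality of matrix stochastic gradient (MSG) by $O(\sqrt{k/T})$, with no assumption on the spectrum. The order of this bound cannot be improved in the worst case. Later work, mostly on principal component analysis (PCA), reduced the memory and matched the sharper rates that matrix concentration gives for empirical risk minimization (ERM) (Allen-Zhu & Li, 2017; Huang et al., 2021; Gu et al., 2026).

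Those rates charge every retained direction for the largest variance of any direction and for the smallest gap. This fits multiview data poorly. The directions of largest variance may be specific to one view, and they are then the directions that PLS is meant to discard.

In this paper we show that each optimal direction need only pay for its own variance and its own gap. Our algorithm lets candidate solutions compete in a symmetric zero-sum game and returns an equilibrium. The guarantee, Theorem 3.2, recovers the rate $\sqrt{k/T}$ as a special case. It is optimal up to a logarithm for essentially every profile of variances and gaps (Theorem 4.1). When the optimal directions have total second moment at most $\nu$, it gives the rate $\sqrt{k\nu\log(e/\nu)/T}$, which is minimax up to a constant (Theorem 4.2). No analysis of ERM, or of MSG with its prescribed step size, can give such a guarantee (Proposition 4.3).

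## 2. Partial Least Squares (PLS)

Let $(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ be random, and put $R=\|x\|\|y\|$. We assume throughout that $\mathbb ER\le1$, which follows from the normalization $\mathbb E\|x\|^2,\mathbb E\|y\|^2\le1$ of Arora et al. (2016). Let $d=d_x+d_y$ and $1\le k\le d'=\min\{d_x,d_y\}$. Given $T$ independent samples, the problem is to

$$\text{maximize }\ \mathbb E[x^\top UV^\top y]\quad\text{subject to}\quad U^\top U=V^\top V=I_k. \tag{1}$$

We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_*$ for the nuclear norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Fix a singular value decomposition $\Sigma=\mathbb E[xy^\top]=\sum_{i\le d'}\sigma_iu_iv_i^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, and set $\sigma_{d'+1}=0$. The suboptimality of $N=UV^\top$, or of any $N$ in the relaxed set $\{\|N\|_2\le1,\ \|N\|_*\le k\}$, is

$$\mathcal E(N)=\sum_{i\le k}\sigma_i-\langle\Sigma,N\rangle .$$

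For $i\le k$ define

$$g_i=\sigma_i-\sigma_{k+1},\qquad s_i^2=\tfrac12\,\mathbb E\big[\|y\|^2(u_i^\top x)^2+\|x\|^2(v_i^\top y)^2\big].$$

A positive number divided by $g_i=0$ is read as $+\infty$. We always have $\sum_{i\le k}s_i^2\le\mathbb ER^2$. When $\|x\|,\|y\|\le1$, the number $s_i^2$ is at most the average second moment of the two features $u_i^\top x$ and $v_i^\top y$.

We work with the self-adjoint dilation

$$Z=\begin{pmatrix}0&xy^\top\\ yx^\top&0\end{pmatrix},\qquad C=\mathbb EZ,\qquad w_i=\frac1{\sqrt2}\begin{pmatrix}u_i\\ v_i\end{pmatrix}.$$

The nonzero eigenvalues of $Z$ are $\pm R$. Also $Cw_i=\sigma_iw_i$ and $s_i^2=\mathbb E\|Zw_i\|^2$. When $W=\mathbb EZ^2$ exists, $s_i^2\le\|W\|_2$. We now review the known guarantees in this notation.

**Matrix stochastic gradient:** MSG is projected stochastic gradient ascent on the relaxed set, started at zero with step size $\sqrt{k/T}$ and followed by averaging and rounding. Theorem 3.2 of Arora et al. (2016) gives $\mathbb E\mathcal E=O(\sqrt{k/T})$. Its proof uses $\mathbb ER^2\le1$, which we regard as its hypothesis.

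**Empirical risk minimization:** ERM returns the leading singular vectors of the empirical cross-covariance. For $R\le1$, the matrix Bernstein inequality (Tropp, 2012) and standard perturbation arguments give

$$\mathbb E\mathcal E=O\Big(k\min\Big\{r,\frac{r^2}{g_k}\Big\}\Big),\qquad r=\sqrt{\frac{\|W\|_2\log d}{T}}+\frac{\log d}T. \tag{2}$$

The dimension can be replaced by an intrinsic dimension (Minsker, 2017). For PCA, finer bounds are known under further assumptions. Reiß and Wahl (2020) treat sub-Gaussian data. El Hanchi et al. (2025) determine the asymptotic risk of ERM, and match it in finite samples under conditions that include $T\gtrsim g_k^{-2}\log d$ times the global matrix variance. In those regimes their bounds can be sharper than ours. Zhang et al. (2022) improve on ERM under heteroskedastic noise, assuming a diagonal noise covariance and an incoherent signal.

**Streaming methods:** Chen et al. (2017) analyze nonconvex stochastic gradient for PLS with $k=1$ through a diffusion approximation. For PCA, Oja's algorithm has near-optimal rates in terms of global variance parameters (Allen-Zhu & Li, 2017; Huang et al., 2021). Gu et al. (2026) obtain the analogue of the gap-free part of (2) for $k=1$, and Buzaglo et al. (2026) obtain $\tilde O(\sqrt{kT})$ regret against oblivious adversaries. These methods use $O(kd)$ memory, which ours does not.

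**Variance-adaptive methods:** The closest precedents are bounds in terms of the variance of the best hypothesis. Maurer and Pontil (2009) obtain them by penalizing the sample variance, at a cost given by a covering number. Steinhardt and Liang (2014) obtain them for matrix exponentiated gradient, with one tuned learning rate and a factor $\log d$. Our bound needs a different scale for each of $k$ unknown directions, and each scale depends on an unknown gap.

## 3. Adaptive stochastic optimization for PLS

The sampling error in a comparison of two solutions is small if they have low variance, and also if they nearly agree. A penalty that exploits both effects has to depend on both solutions, so it defines a game. Estimation by pairwise comparisons is classical (Birgé, 2006; Catoni, 2007), and so is the choice of a winner by a symmetric game (Fishburn, 1984; Dudík et al., 2015). Our contribution is a comparison that is valid for matrices and is affine in each player's strategy.

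### 3.1. Matrix Self-Play

The algorithm has a clipping level $B>0$ and a confidence parameter $L\ge1$. Let $Z_t$ and $R_t$ correspond to the $t$-th sample, and set

$$C_t=\min\Big\{1,\frac B{R_t}\Big\}Z_t,\qquad \widehat C=\frac1T\sum_tC_t,\qquad \widehat W=\frac1T\sum_tC_t^2,$$

$$S=3\Big(\frac LT\widehat W+\frac{B^2L^2}{T^2}I\Big)^{1/2}.$$

A *strategy* is a triple $X=(M,H,\Gamma)$ of symmetric $d\times d$ matrices with

$$0\preceq M\preceq I,\qquad \operatorname{Tr}M=k,\qquad \begin{pmatrix}H&SM\\ MS&\Gamma\end{pmatrix}\succeq0,\qquad \operatorname{Tr}H+\operatorname{Tr}\Gamma\le\kappa, \tag{3}$$

where $\kappa=2k(\|S\|_2+2B)+1$. The matrix $M$ is a relaxed solution. The matrix $\Gamma$ assigns a scale to each direction, and $H$ records variance divided by scale. The *charge* to $X$ against an opponent $X'=(M',H',\Gamma')$, and the payoff to $X$, are

$$c(X,M')=\tfrac12\big(\operatorname{Tr}H+\langle\Gamma,I-M'\rangle\big),$$

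$$G(X,X')=\langle\widehat C,M-M'\rangle-c(X,M')+c(X',M).$$

**Algorithm 1: Matrix Self-Play (MSP)**

*Input:* $\{(x_t,y_t)\}_{t\le T}$, $k$, $B$, $L$.

1. Accumulate $\widehat C$ and $\widehat W$ in one pass, and form $S$.
2. Find a strategy $X=(M,H,\Gamma)$ with $G(X,X')\ge0$ for every strategy $X'$.
3. Let $N$ be twice the upper right $d_x\times d_y$ block of $M$.
4. Return $(\tilde U,\tilde V)=\mathtt{rounding}(N)$.

**Implementation and rounding:** Step 1 takes $O(d^2)$ memory and $O(d^2)$ operations per sample. The other steps do not revisit the data. We will use the elementary fact

$$\begin{pmatrix}A&Y\\ Y^\top&A'\end{pmatrix}\succeq0\quad\Longrightarrow\quad\|Y\|_*\le\tfrac12(\operatorname{Tr}A+\operatorname{Tr}A'). \tag{4}$$

To prove it, sum the quadratic form over the vectors $(a,-b)$, where $(a,b)$ runs through the singular vector pairs of $Y$.

**Lemma 3.1.** *The strategy required in Step 2 exists. The rounding can be carried out so that $(\tilde U,\tilde V)$ is feasible for (1) and $\mathbb E[\tilde U\tilde V^\top\mid N]=N$.*

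*Proof.* The set (3) is compact and convex. It contains $(M,SMS/\|S\|_2,\|S\|_2M)$ for every rank-$k$ orthogonal projector $M$. The payoff is affine in each argument, so the minimax theorem applies. Since $G(X,X')=-G(X',X)$, the value of the game is zero.

The matrix $N$ is a block of $2M-I$, so $\|N\|_2\le1$. By (4), $\|N\|_*\le k$. Increase its singular values $n_j$ to numbers $p_j\le1$ with $\sum_{j\le d'}p_j=k$. Draw a set of $k$ indices with inclusion probabilities $p_j$, as in Warmuth and Kuzmin (2008). Keep the corresponding singular vector pairs, and multiply the $j$-th left vector by a random sign of mean $n_j/p_j$. ∎

Step 2 can be solved to any tolerance by projected gradient ascent against the current iterate. That is, let $X_{n+1}$ be the Euclidean projection onto (3) of $X_n+\alpha\nabla_1G(X_n,X_n)$. Since $G(X_n,X_n)=0$, the regret bound for online gradient ascent (Zinkevich, 2003) shows that the average $\bar X$ of $m$ iterates, for a suitable $\alpha$, satisfies

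$$\min_{X'}G(\bar X,X')\ge-\Lambda/\sqrt m.$$

Here $\Lambda$ is the diameter of (3) times the largest gradient norm, and is polynomial in $d$ and $\kappa$. Each projection is a semidefinite program. Tolerance $\epsilon$ therefore costs time polynomial in $d$, $\kappa$ and $1/\epsilon$, and the proof below shows that it adds $2\epsilon$ to the error.

### 3.2. Convergence rate

From now on $\mathbb E\mathcal E$ denotes the expected suboptimality of the output, over the sample and the rounding.

**Theorem 3.2.** *Let $T\ge1$, $B>0$ and $L\ge1$, and put*

$$r_i=\Big(\frac{Ls_i^2}T+\frac{B^2L^2}{T^2}\Big)^{1/2}.$$

*Algorithm 1 satisfies*

$$\mathbb E\mathcal E\le24\sum_{i\le k}\min\Big\{r_i,\frac{12r_i^2}{g_i}\Big\}+\frac{4e^{-L}}B\,\mathbb E\big[\min\{R,B\}^2\big]+4\,\mathbb E(R-B)_+ . \tag{5}$$

The proof uses three lemmas. Write $\bar C=\mathbb EC_1$, $\Xi=\widehat C-\bar C$ and $m_2=\mathbb E[\min\{R,B\}^2]$.

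The first lemma bounds the noise in each direction by the empirical variance in that direction. Its proof combines the scalar inequality of Cesa-Bianchi et al. (2007) with Minsker's (2017) device for removing the dimension. Related empirical Bernstein inequalities appear in Wang and Ramdas (2024) and Martinez-Taboada and Ramdas (2026).

**Lemma 3.3.** *There is a random matrix $D\succeq0$ with $\mathbb E\operatorname{Tr}D\le2e^{-L}m_2/B$ such that*

$$z^\top\Xi z\le\|z\|\,\|Sz\|+z^\top Dz\qquad\text{for all }z\in\mathbb R^d.$$

*Proof.* Fix $0<\eta\le1/(2B)$, and let

$$Y=\eta T(\Xi-\eta\widehat W)=\sum_t(\eta C_t-\eta^2C_t^2)-\eta T\bar C.$$

We have $\|C_t\|_2\le B$, and $e^{a-a^2}\le1+a$ for $a\ge-1/2$. Operator monotonicity of the logarithm gives

$$\log\mathbb E\,e^{\eta C_t-\eta^2C_t^2}\preceq\log(I+\eta\bar C)\preceq\eta\bar C.$$

For symmetric matrices $A$ fixed and $A'$ random, Lieb's theorem gives $\mathbb E\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}\exp(A+\log\mathbb Ee^{A'})$ (Tropp, 2012, Corollary 3.3). Applying this to each sample in turn, and using monotonicity of the trace exponential, we get $\mathbb E\operatorname{Tr}e^Y\le d$. Hence, with $\phi(a)=e^a-a-1\ge0$,

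$$\mathbb E\operatorname{Tr}\phi(Y)\le-\mathbb E\operatorname{Tr}Y=2\eta^2Tm_2.$$

Next, $(a-L)_+\le e^{-L}\phi(a)$ for all real $a$. Indeed, for $t\ge0$ and $L\ge1$,

$$e^{-L}\phi(L+t)=e^t-(1+L+t)e^{-L}\ge1+t+\frac{t^2}2-\frac{2+t}e\ge t.$$

So the positive part $D_\eta=(Y-LI)_+/(\eta T)$ satisfies

$$\mathbb E\operatorname{Tr}D_\eta\le2\eta e^{-L}m_2,\qquad \Xi\preceq\eta\widehat W+\frac L{\eta T}I+D_\eta. \tag{6}$$

Let $D$ be the sum of $D_\eta$ over the grid $\eta=2^{-j}/B$, $j\ge1$. Summing the first inequality in (6) gives the trace bound.

Let $z$ be a unit vector, and put $\rho=\|Sz\|/3$. Then $\rho\ge BL/T$ and $\rho^2\ge Lz^\top\widehat Wz/T$. Thus $\eta^*=L/(T\rho)\le1/B$, and some grid point $\eta$ lies in $[\eta^*/2,\eta^*]$. For this $\eta$ we have $\eta z^\top\widehat Wz\le\rho$ and $L/(\eta T)\le2\rho$. The claim follows from (6) and homogeneity. ∎

The second lemma lets us pass from vectors to matrices without loss. It is a form of the Fuchs–Caves (1995) characterization of quantum fidelity.

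**Lemma 3.4.** *Every $A\succeq0$ can be written as $A=\sum_az_az_a^\top$ with $\sum_a\|z_a\|\,\|Sz_a\|=\|SA\|_*$.*

*Proof.* We may assume $A\ne0$. Write $A=KK^\top$ with $K$ of full column rank. The matrices $F=K^\top K$ and $F'=K^\top S^2K$ are positive definite. So is

$$J=F^{-1/2}(F^{1/2}F'F^{1/2})^{1/2}F^{-1/2},$$

and $JFJ=F'$. Let $q_a$ be an orthonormal eigenbasis of $J$ with eigenvalues $\lambda_a$, and put $z_a=Kq_a$. Then $A=\sum_az_az_a^\top$ and $\|Sz_a\|^2=q_a^\top JFJq_a=\lambda_a^2\|z_a\|^2$. Therefore

$$\sum_a\|z_a\|\,\|Sz_a\|=\operatorname{Tr}(JF)=\operatorname{Tr}\big[(F^{1/2}F'F^{1/2})^{1/2}\big]=\|SKF^{1/2}\|_*.$$

This equals $\|SA\|_*$, because $(SKF^{1/2})(SKF^{1/2})^\top=SA^2S$. ∎

Let $P=\sum_{i\le k}w_iw_i^\top$ and $Q=I-P$. For a strategy $X=(M,H,\Gamma)$, let $\delta_i=w_i^\top(I-M)w_i\in[0,1]$ be the fraction of $w_i$ that $M$ misses. The third lemma shows that the charge covers the noise, apart from terms that involve only the optimal directions.

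**Lemma 3.5.** *Every strategy $X$ satisfies*

$$\langle\Xi,M-P\rangle\le c(X,P)+\sum_{i\le k}\big(\|Sw_i\|+2\|\Xi w_i\|\big)\sqrt{\delta_i}+\operatorname{Tr}D.$$

*Proof.* Put $\Delta=M-P$. Then $\|\Delta w_i\|^2=w_i^\top(I-M)^2w_i\le\delta_i$. Splitting $\Delta$ into blocks along $P$ and $Q$ gives

$$\begin{aligned}\langle\Xi,\Delta\rangle&=\langle\Xi,QMQ\rangle+\sum_i(\Xi w_i)^\top(2Q+P)\Delta w_i\\&\le\langle\Xi,QMQ\rangle+2\sum_i\|\Xi w_i\|\sqrt{\delta_i}.\end{aligned}$$

Since $0\preceq QMQ\preceq I$, Lemmas 3.3 and 3.4 give

$$\langle\Xi,QMQ\rangle\le\|SQMQ\|_*+\operatorname{Tr}D.$$

Next, $SQMQ=SMQ-\sum_i(Sw_i)(Q\Delta w_i)^\top$, so

$$\|SQMQ\|_*\le\|SMQ\|_*+\sum_i\|Sw_i\|\sqrt{\delta_i}.$$

Finally, multiply the block matrix in (3) on both sides by $\operatorname{diag}(I,Q)$ and apply (4). This yields $\|SMQ\|_*\le\frac12(\operatorname{Tr}H+\langle\Gamma,Q\rangle)=c(X,P)$. ∎

*Proof of Theorem 3.2.* Let $X$ be the strategy found in Step 2. By Lemma 3.1 it suffices to bound the expectation of $\mathcal E(N)=\langle C,P-M\rangle$. We have $QCQ\preceq\sigma_{k+1}Q$ and $\operatorname{Tr}(QM)=\sum_i\delta_i$. Hence

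$$\mathcal E(N)=\sum_i\sigma_i\delta_i-\langle QCQ,M\rangle\ge\sum_ig_i\delta_i. \tag{7}$$

We play $X$ against an opponent that knows the distribution. Put

$$h_i=\|Sw_i\|+\|\Xi w_i\|>0,\qquad\gamma_i=\max\{h_i,g_i/3\},$$

$$X^*=\Big(P,\ \sum_i\gamma_i^{-1}Sw_iw_i^\top S,\ \sum_i\gamma_iw_iw_i^\top\Big).$$

The block matrix of $X^*$ is the sum of the outer products of the vectors $(\gamma_i^{-1/2}Sw_i,\ \gamma_i^{1/2}w_i)$, so it is positive semidefinite. Its trace is at most $\sum_i(2h_i+g_i/3)$. This is at most $\kappa$, because $h_i\le\|S\|_2+2B$ and $\sum_ig_i\le\|\Sigma\|_*\le\mathbb ER\le1$. So $X^*$ is a strategy, and $G(X,X^*)\ge0$ gives

$$\langle\widehat C,P-M\rangle\le\frac12\sum_i\Big(\frac{h_i^2}{\gamma_i}+\gamma_i\delta_i\Big)-c(X,P). \tag{8}$$

Now decompose

$$\mathcal E(N)=\langle\widehat C,P-M\rangle+\langle\Xi,M-P\rangle+\langle C-\bar C,P-M\rangle.$$

The last term is at most $\|C-\bar C\|_*\le2\mathbb E(R-B)_+$. Bound the first by (8) and the second by Lemma 3.5. The charge $c(X,P)$ cancels. Using $2h_i\sqrt{\delta_i}\le h_i^2/\gamma_i+\gamma_i\delta_i$, we obtain

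$$\mathcal E(N)\le\sum_i\frac32\Big(\frac{h_i^2}{\gamma_i}+\gamma_i\delta_i\Big)+\operatorname{Tr}D+2\mathbb E(R-B)_+.$$

If $g_i\le3h_i$, the $i$-th summand is at most $3h_i$. Otherwise it equals $9h_i^2/(2g_i)+g_i\delta_i/2$. In both cases it is at most $\min\{3h_i,9h_i^2/g_i\}+g_i\delta_i/2$. By (7), the terms $g_i\delta_i/2$ sum to at most $\mathcal E(N)/2$. Therefore

$$\mathcal E(N)\le\sum_i\min\Big\{6h_i,\frac{18h_i^2}{g_i}\Big\}+2\operatorname{Tr}D+4\mathbb E(R-B)_+. \tag{9}$$

Clipping gives $\mathbb E\|C_1w_i\|^2\le s_i^2$. Thus $\mathbb E\|Sw_i\|^2\le9r_i^2$ and $\mathbb E\|\Xi w_i\|^2\le s_i^2/T\le r_i^2$. It follows that $\mathbb Eh_i^2\le16r_i^2$ and $\mathbb Eh_i\le4r_i$. Taking expectations in (9) proves (5). ∎

Three choices of the parameters are of particular interest.

**Corollary 3.6.**

*(a) If $R\le1$, then $B=1$ and $L=2\log(eT)$ give*

$$\mathbb E\mathcal E\le289\sum_{i\le k}\min\Big\{r_i,\frac{r_i^2}{g_i}\Big\},\qquad r_i^2=\frac{Ls_i^2}T+\frac{L^2}{T^2}.$$

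*(b) Suppose that $R\le1$, $\mathbb ER^2\le\bar\nu$ and $\sum_{i\le k}s_i^2\le\nu$, where $0<\nu\le\bar\nu$. Then $L=\log(e\bar\nu/\nu)$ and $B=\max\{1,\sqrt{\nu T/(kL)}\}$ give*

$$\mathbb E\mathcal E\le36\max\Big\{\sqrt{\frac{k\nu L}T},\ \frac{kL}T\Big\}.$$

*(c) If only $\mathbb ER^2\le1$, then $L=1$ and $B=\sqrt{T/k}$ give $\mathbb E\mathcal E\le37\sqrt{k/T}$.*

*Proof.* In (a) and (b) the last term of (5) vanishes. In (a) the middle term is at most $T^{-2}\le\min\{r_1,r_1^2/g_1\}$, since $r_1\ge1/T$ and $g_1\le1$.

In (b), the displayed maximum equals $\epsilon=kBL/T$. Cauchy–Schwarz gives $\sum_ir_i\le\sqrt2\,\epsilon$, and the middle term is at most $4\nu/(eB)\le4\epsilon/e$.

In (c), $\sum_ir_i\le\sqrt{2k/T}$. Since $(R-B)_+\le R^2/(4B)$, the other two terms total at most $(4/e+1)/B$. ∎

Part (c) recovers the MSG guarantee, with a larger constant. Part (a) needs no knowledge of the $s_i$ or the $g_i$. Since $s_i^2\le\|W\|_2$ and $g_i\ge g_k$, it implies both halves of (2) up to logarithms, and it can be far smaller. For instance, if $s_i^2\le i^{-3}$, it gives $O(\sqrt{L/T}+kL/T)$, whose first term does not depend on the rank.

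## 4. Lower Bounds and Comparisons

We first compare MSP with all algorithms, and then with MSG and ERM on an explicit distribution. An *algorithm* is any randomized map from $T$ samples to the relaxed set. Standard basis vectors of $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$ are written $e_j$ and $f_j$.

### 4.1. Minimax lower bounds

Every distribution with $R\le1$ satisfies

$$\sum_is_i^2\le1,\qquad\sum_ig_i^2/s_i^2\le1,$$

with $0/0=0$. To see the second inequality, let $\pi_i=|u_i^\top x||v_i^\top y|$. Then $\sum_i\pi_i\le R$ and $\sigma_i^2\le\mathbb E[R\pi_i]\,\mathbb E[\pi_i/R]\le s_i^2\,\mathbb E[\pi_i/R]$. So the next theorem covers all possible profiles, up to a factor of 6 in the gaps.

**Theorem 4.1.** *Let $T\ge k$, $d_x\ge2k$ and $d_y\ge k$. Let $\bar s_i>0$ and $\bar g_i\ge0$ satisfy $\sum_{i\le k}\bar s_i^2\le1$ and $\sum_{i\le k}\bar g_i^2/\bar s_i^2\le1/36$. For every algorithm there is a distribution with $\|x\|,\|y\|\le1$ whose $k$ leading pairs, in some order, have $s_i\le\bar s_i$ and $g_i\ge\bar g_i$, and on which*

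$$\mathbb E\mathcal E\ge\frac1{768}\sum_{i\le k}\min\Big\{\frac{\bar s_i}{\sqrt T},\ \frac{\bar s_i^2}{T\bar g_i}\Big\}.$$

*Proof.* We use Assouad's method. Put

$$p_i=\frac13\Big(\bar s_i^2+\frac{36\bar g_i^2}{\bar s_i^2}+\frac1T\Big),\qquad b_i=\frac{\bar s_i}{\sqrt{3p_i}},\qquad\theta_i=\frac1{4\sqrt{Tp_i}}.$$

Then $\sum_ip_i\le1$, $b_i\le1$, $\theta_i\le1/2$ and $p_ib_i\ge2\bar g_i$. For $\tau\in\{\pm1\}^k$, draw $(x,y)$ as follows:

- with probability $p_i/2$ it is $(\pm b_ie_{2i-1},f_i)$, with a sign of mean $2\bar g_i/(p_ib_i)$;
- with probability $p_i/2$ it is $(\pm b_ie_{2i},f_i)$, with a sign of mean $\tau_i\theta_i$;
- with the remaining probability $1-\sum_ip_i$ it is $(0,0)$.

Then $\Sigma=\sum_i\mu_if_i^\top$, where

$$\mu_i=\bar g_ie_{2i-1}+\tau_ia_ie_{2i},\qquad a_i=\frac{p_ib_i\theta_i}2=\frac{\bar s_i}{8\sqrt{3T}}.$$

The singular pairs are $(\mu_i/\|\mu_i\|,f_i)$. They have $g_i=\|\mu_i\|\ge\bar g_i$ and $s_i^2\le p_ib_i^2\le\bar s_i^2$.

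We have $\mathcal E(N)=\sum_i\ell_i$, where $\ell_i=\|\mu_i\|-\mu_i^\top Nf_i\ge0$. For any fixed $N$, the two values of $\ell_i$ at $\tau_i=\pm1$ sum to at least

$$2\Big(\sqrt{\bar g_i^2+a_i^2}-\bar g_i\Big)\ge\frac{2a_i^2}{2\bar g_i+a_i}\ge\frac23\min\Big\{a_i,\frac{a_i^2}{\bar g_i}\Big\}.$$

Two sample laws that differ only in $\tau_i$ have Kullback–Leibler divergence

$$\frac{Tp_i}2\,\theta_i\log\frac{1+\theta_i}{1-\theta_i}\le2Tp_i\theta_i^2=\frac18.$$

By Pinsker's inequality, their total variation distance is at most $1/4$. For uniform $\tau$ it follows that $\mathbb E\ell_i\ge\frac14\min\{a_i,a_i^2/\bar g_i\}$. Summing over $i$ completes the proof. ∎

Whenever $\bar s_i^2\ge\log(eT)/T$ for all $i$, Corollary 3.6(a) is within a factor $O(\log(eT))$ of this lower bound, with the same tuning for all profiles. A logarithm cannot be avoided in general: the one in Corollary 3.6(b) is of exactly the right order.

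**Theorem 4.2.** *Let $0<\nu\le1$, $T\ge k\log(e/\nu)/\nu$ and $d_x,d_y\ge2k/\nu$. Over distributions with $\|x\|,\|y\|\le1$ and $\sum_{i\le k}s_i^2\le\nu$, the minimax value of $\mathbb E\mathcal E$ is*

$$\Theta\Big(\sqrt{k\nu\log(e/\nu)/T}\Big),$$

*with absolute constants.*

*Proof.* The upper bound is Corollary 3.6(b) with $\bar\nu=1$. For $\nu>1/4$, the lower bound is Theorem 4.1 with $\bar s_i^2=\nu/k$ and $\bar g_i=0$.

For $\nu\le1/4$ we use a Fano-type argument. Put

$$m=\lfloor1/\nu\rfloor\ge4,\qquad p=\frac\nu k,\qquad\theta=\sqrt{\frac{\log m}{4Tp}}\le\frac12.$$

Index $km$ coordinates of each view by $(i,a)\in[k]\times[m]$, and draw $J$ uniformly from $[m]^k$. For each $(i,a)$, a sample equals $(\pm e_{ia},f_{ia})$ with probability $p$. The sign has mean $\theta$ if $a=J_i$, and is fair otherwise. With the remaining probability the sample is zero. Then $\Sigma=p\theta\sum_ie_{iJ_i}f_{iJ_i}^\top$ and $s_i^2=p$.

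Let $n_{ia}=|e_{ia}^\top Nf_{ia}|\in[0,1]$ and $A=\sum_in_{iJ_i}$. Then $\sum_{i,a}n_{ia}\le\|N\|_*\le k$ and $\mathcal E(N)\ge p\theta(k-A)$.

Let $\mathbb E_0$ refer to the experiment in which all signs are fair, so that $J$ is independent of $N$. The inequality $m^n\le1+mn$ on $[0,1]$ and the AM–GM inequality give

$$\mathbb E_0\,m^A\le\mathbb E_0\prod_i\Big(1+\sum_an_{ia}\Big)\le2^k.$$

The divergence of the true experiment from this one is at most $Tkp\theta^2=(k/4)\log m$. The Donsker–Varadhan inequality now gives

$$(\log m)\,\mathbb EA\le(k/4)\log m+k\log2.$$

So $\mathbb EA\le3k/4$, and $\mathbb E\mathcal E\ge kp\theta/4=\frac18\sqrt{k\nu\log m/T}$. Finally, $\log(e/\nu)\le\log(e(m+1))\le2\log m$. ∎

### 4.2. A synthetic distribution

Let $T\ge k$, $d_x=d_y=2k$, $n=T/(2k)$ and $b=1/(40\sqrt n)$. Draw $j$ uniformly from $[2k]$ and set $y=f_j$. If $j\le k$, set $x=be_j$. Otherwise set $x=\pm e_j$ with a fair sign. The first $k$ coordinates carry a weak shared signal, and the rest carry strong nuisance.

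**Proposition 4.3.** *On this distribution, MSP tuned as in Corollary 3.6(a) has $\mathbb E\mathcal E=O(k\log(eT)/T)$. ERM, and MSG started at zero with step size $\sqrt{k/T}$, both have $\mathbb E\mathcal E\ge b/64=\Omega(\sqrt{k/T})$.*

*Proof.* Here $\Sigma=\frac b{2k}\sum_{i\le k}e_if_i^\top$, so

$$\mathcal E(N)=\frac b{2k}\sum_{i\le k}(1-N_{ii}),\qquad s_i^2=\frac{b^2}{2k}=\frac1{1600T}.$$

Thus $r_i\le\sqrt2L/T$, which proves the claim for MSP.

The matrix $\sum_tx_ty_t^\top$ is diagonal; call its entries $\zeta_j$. For $i\le k$ we have $\zeta_i\ge0$ and $\mathbb E\zeta_i=\sqrt n/40$, so $\Pr(\zeta_i\ge\sqrt n/2)\le1/20$. Also $\mathbb E\zeta_{k+i}^2=n$ and $\mathbb E\zeta_{k+i}^4\le n+3n^2\le5n^2$. The Paley–Zygmund inequality gives $\Pr(|\zeta_{k+i}|>\sqrt n/2)\ge9/80$. Hence $|\zeta_{k+i}|>\zeta_i$ with probability at least $1/16$.

For any ERM solution, the numbers $t_j=|N_{jj}|$ maximize $\sum_jt_j|\zeta_j|$ subject to $t_j\in[0,1]$ and $\sum_jt_j\le k$. If $|\zeta_{k+i}|>\zeta_i$, this forces $t_i=0$ or $t_{k+i}=1$. Therefore

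$$2\,\mathbb E\sum_{i\le k}(1-t_i)\ge\mathbb E\sum_{i\le k}(1-t_i+t_{k+i})\ge\frac k{16},$$

and $\mathbb E\mathcal E\ge b/64$.

The projection in MSG keeps singular vectors and does not increase singular values (Arora et al., 2016, Lemma 3.1). So the iterates are diagonal, and for $i\le k$ their $i$-th entries never exceed $\sqrt{k/T}\,\zeta_i$. This quantity has mean less than $1/2$, which gives $\mathbb E\mathcal E\ge b/4$. ∎

No guarantee of the form (2), for any algorithm, can capture this improvement. Take $\bar s_i^2=1/(2k)$ and $\bar g_i=b/(2k)$ in the proof of Theorem 4.1. The resulting distributions have smaller $\|W\|_2$, smaller $\operatorname{Tr}W$ and larger gaps than the one above, yet every algorithm loses $\Omega(\sqrt{k/T})$ on one of them.

## 5. Conclusion

For bounded data, the statistical cost of PLS is a sum over the $k$ optimal directions. Up to logarithms and a term of order $1/T$ per direction, each summand is determined by that direction's own variance and gap. One algorithm attains this cost without knowing either, and it improves polynomially on MSG and ERM in the presence of strong view-specific noise. The price is $O(d^2)$ memory and a semidefinite game at the end of the pass. Whether the same bound can be attained with $O(kd)$ memory is left open.
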